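# The VC Dimension of Tree-Augmented Naive Credal Classifiers with Missing Attributes

Claude

*Autonomous unpublished manuscript*

**Abstract**

A tree-augmented naive credal classifier defined by probability intervals has the same order of size and running time as its precise counterpart. We show that its statistical capacity can be much larger. With two classes and $n$ attributes of bounded cardinality, at most $u$ of them missing, its VC dimension is $\Theta(n(u+\log n))$, against $\Theta(n\log n)$ for the precise classifier. With $d$ states per attribute and $u\ge2$, it lies between $\Omega(nd^2u\log d)$ and $O(nd^2u\log(nd))$. This lower bound holds for one tree, one set of missing attributes and arbitrarily narrow intervals. For binary classifiers induced by the imprecise Dirichlet model from at most $N$ records, the dimension is $\Theta(n\min\{u,\log N\})$, provided that $N\ge n^5$ and $u\ge\log n$.

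**Keywords:** Credal classification, VC dimension, Missing attributes, Probability intervals, Lower bounds.

## 1 Introduction

A credal classifier may answer with several classes when its knowledge does not single one out. Fagiuoli and Zaffalon [8] obtained such a classifier from the tree-augmented naive Bayes model (TAN) [9] by replacing each conditional distribution with a set of distributions. Their model (TANC) classifies incomplete instances in linear time, by removing the missing attributes one after another. With probability intervals it has only twice as many parameters as a TAN. Later work has refined its induction [6] and studied the complexity of inference in credal trees [5, 13].

This paper asks whether the parity between TANCs and TANs extends from time and space to sample size. The relevant quantity is the Vapnik–Chervonenkis (VC) dimension. For precise Bayesian networks with a fixed graph and complete instances, it is at most of the order of the number of parameters [11, 14]. The choice of a tree adds $O(n\log n)$. To our knowledge, no larger lower bound was available for TANCs.

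We show that the parity fails. For two classes and bounded cardinalities, each missing attribute beyond the first $\log n$ adds order $n$ to the dimension of TANCs, until it reaches $\Theta(n^2)$. The dimension of TANs stays at $\Theta(n\log n)$. The reason is that each node removal can expose a new digit of a parameter, and the instance chooses which parameter.

Storing labels in the digits of parameters is a technique from the theory of neural networks [12, 3, 2], where iterated zigzag maps have also been related to parabolas [17]. Those constructions use signed weights, whereas node removal can only maximize an average of the incoming message. Our contribution is to extract digits with this operation, on a tree, at a rate of about $\log d$ bits per missing attribute. The upper bounds adapt the counting arguments of [10, 3].

Section 2 gives the definitions. Section 3 proves the bounds and derives lower bounds on sample size and on rounds of comparisons. Section 4 treats classifiers induced from data.

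## 2 Basic concepts

### 2.1 Notations

The classes are $c_1$ and $c_2$. There are $n$ attributes with states $\{0,\dots,d-1\}$, where $d\ge2$, and we put $D=d-1$. An *instance* $e$ assigns states to some attributes, and the others are *missing*. The arithmetic mean of a function $g$ on the states is $\langle g\rangle$. Logarithms are in base 2.

### 2.2 TANCs and their VC dimension

A TANC consists of a directed forest on the attributes, an interval for $P[c_1]$, and, for each class, a credal set $\mathcal P_X^v$ for each attribute $X$ and state $v$ of its parent. A root has one set per class. Distributions are chosen from these sets independently. Every set is defined by probability intervals, which is no restriction when $d=2$. Intervals can be made *reachable*, meaning that each endpoint is attained, without changing the set [4].

Let $\pi=\underline P[c_1]$. The class $c_1$ *dominates* $c_2$ on $e$ when
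$$\pi\,\underline P[e|c_1]>(1-\pi)\,\overline P[e|c_2].\tag{1}$$
The output is the set of undominated classes. For a given class, the propagation of [8] is
$$f_X(x)=\mathbf 1[x\text{ agrees with }e]\prod_{Y\text{ child of }X}\hat f_Y(x),\qquad \hat f_X(v)=\max_{P\in\mathcal P_X^v}\sum_xP[x]f_X(x).\tag{2}$$
The upper probability of $e$ is the product of the values $\hat f$ at the roots. Minima give the lower probability.

A family of classifiers *shatters* a set of instances if, for each subset, some member satisfies (1) on that subset and on no other instance of the set. Let $\mathrm{VC}(n,d,u)$ be the largest size of a set shattered by TANCs, among instances with at most $u$ missing attributes. The forest is part of the classifier. Define $\mathrm{VC}_0(n,d,u)$ in the same way for TANs, in which every interval is a point.

## 3 The capacity of TANCs

**Theorem 1** *Let $n\ge8$, $d\ge2$ and $0\le u\le n$.*

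*(a) For $u\ge2$, with absolute constants,*
$$\Omega(nd^2u\log d)\le \mathrm{VC}(n,d,u)\le O(nd^2u\log(nd)).$$

*(b) For fixed $d$, $\mathrm{VC}(n,d,u)=\Theta(n(u+\log n))$.*

*(c) $\mathrm{VC}_0(n,d,u)=O(nd^2\log n)$, and for fixed $d$ it is $\Theta(n\log n)$.*

The order of $\mathrm{VC}$ is thus determined when $d$ is bounded, and also when $d\ge n^{\Omega(1)}$ and $u\ge2$.

### 3.1 The core construction

Fix a width $\kappa\in(0,1]$. For $w\in[0,1]^d$ with $\sum_xw(x)\ge1$, let $K(w)$ be the credal set defined by
$$\frac{1-\kappa}d\le P[x]\le\frac{1-\kappa}d+\kappa w(x).$$
The upper expectation of $g$ over $K(w)$ is
$$(1-\kappa)\langle g\rangle+\kappa\max_q\sum_xq(x)g(x),$$
where $q$ ranges over the distributions with $q\le w$.

#### 3.1.1 Leaves as rewards

Consider a tree with $L$ leaves and a set $\mathcal E$ of instances in which exactly the leaves are observed. Suppose that the credal sets of the other nodes, given $c_2$, have been chosen.

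Give each leaf $Y$ a real *reward* $r_Y(b,x)$, depending on its state $b$ and its parent's state $x$. Let $G(e)$ be the upper expectation of the sum of the rewards selected by $e$. It is computed from the leaves upwards as in (2), with sums in place of products. Let $\Gamma$ bound every $|r_Y(b,x)|$, as well as $\sum_Y\max_x|r_Y(e_Y,x)|$ for every $e\in\mathcal E$.

**Proposition 1** *Suppose that $|G(e)|\ge\gamma>0$ on $\mathcal E$. The net can be completed, with intervals of width at most $\kappa$, to a TANC whose output on $e\in\mathcal E$ is $\{c_1\}$ if $G(e)<0$ and $\{c_1,c_2\}$ if $G(e)>0$.*

**Proof.** Put
$$\eta=\min\Big\{\frac{\kappa}{4\Gamma},\frac{\gamma}{2\Gamma^2}\Big\},\qquad\lambda=\frac{1-\kappa}d+\frac{3\kappa}4 .$$
Given $c_2$ and parent state $x$, assign to $Y$ the set $K(w)$ with $w(b)=3/4+\lambda\eta r_Y(b,x)/\kappa$. All these numbers lie in $[1/2,1]$, so the upper probability of $b$ is $\lambda(1+\eta r_Y(b,x))$.

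For every configuration of the missing nodes,
$$\Big|\prod_Y(1+\eta r_Y)-1-\eta\sum_Yr_Y\Big|\le\exp(\eta\Gamma)-1-\eta\Gamma\le\eta^2\Gamma^2 .$$
Taking upper expectations gives
$$\big|\lambda^{-L}\,\overline P[e|c_2]-1-\eta G(e)\big|\le\eta\gamma/2.\tag{3}$$

Given $c_1$, let all attributes be independent and uniform. Let the class distribution be precise, with odds $\pi/(1-\pi)=(d\lambda)^L>1$. Then (1) reads $\lambda^{-L}\overline P[e|c_2]<1$, which by (3) is equivalent to $G(e)<0$.

Finally, every leaf's credal sets contain the uniform distribution. This choice makes the two likelihoods equal, so $c_2$ never dominates $c_1$. ■

#### 3.1.2 Node removal and digits

For real $v\in[0,D]$, let $K_v$ be $K(w)$ with all entries of $w$ equal to $(1+v/D)/2$. Write $Tg(v)$ for the upper expectation of $g$ over $K_v$. If the largest and second largest values of $g$ occur at $t$ and $t'$, then
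$$Tg(v)=(1-\kappa)\langle g\rangle+\kappa\Big(\frac{1+v/D}2\,g(t)+\frac{1-v/D}2\,g(t')\Big).\tag{4}$$

For $y\in[0,D]$ define
$$p_y(x)=-(x-y)^2,\qquad \varphi(y)=D\big(1-2\operatorname{dist}(y,\mathbb Z)\big).$$
Fix an integer $k\ge1$ and put $\sigma=(2D)^{-k}$.

**Proposition 2** *(a) $Tp_y(v)=\mathrm{const}+\kappa v\varphi(y)/(2D^2)$, where the constant does not depend on $v$.*

*(b) For any states $t_1,\dots,t_k$ there are $y_1,\dots,y_k\in(0,D)$, with $y_{i+1}=\varphi(y_i)$, such that $p_{y_i}$ is largest at $t_i$. Its largest value exceeds the second by at least $\sigma$, and the second exceeds any remaining value by at least $\sigma$.*

**Proof.** Let $\delta=\operatorname{dist}(y,\mathbb Z)$. The two largest values of $p_y$ are $-\delta^2$ and $-(1-\delta)^2$. Their difference is $1-2\delta=\varphi(y)/D$, so (4) gives (a).

For (b), start from $y_{k+1}=D/2$ and work backwards. Put $\delta_i=(1-y_{i+1}/D)/2\in(0,1/2)$. Let $y_i=t_i+\delta_i$ if $t_i<D$, and $y_i=D-\delta_i$ otherwise. Then $\varphi(y_i)=y_{i+1}$, and $t_i$ is the integer nearest to $y_i$.

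Write $\|a\|=\min\{a,1-a\}$. We have
$$\|y_i/D\|\ge\delta_i/D\ge\|y_{i+1}/D\|/(2D).$$
Hence $\|y_{i+1}/D\|\ge\sigma$ for $1\le i\le k$. The first gap is $1-2\delta_i=y_{i+1}/D\ge\sigma$. The second is at least $(1+\delta_i)^2-(1-\delta_i)^2=4\delta_i\ge\sigma$. ■

#### 3.1.3 The net

**Proposition 3** *Let $m,k\ge1$ and $h=\lfloor\log d\rfloor$. There are a tree with $m+2k+2$ attributes and a set of*
$$m\,(d-1)\,\lfloor d/2\rfloor\,k\,h$$
*instances, all missing the same $k+1$ attributes, with the following property. For every $\kappa\in(0,1]$, each assignment of the outputs $\{c_1\}$ and $\{c_1,c_2\}$ to these instances is realized by a TANC on this tree with intervals of width at most $\kappa$.*

**Proof.** *The tree.* The missing attributes form a chain
$$X_k\to X_{k-1}\to\dots\to X_1\to Z .$$
The node $Z$ has leaf children $S,Y_1,\dots,Y_m$, and each $X_i$ has a leaf child $B_i$. Given $c_2$, the credal sets of the chain are as follows.

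- The root $X_k$ has $K_{D/2}$.
- For $i<k$, the node $X_i$ has $K_v$ given $X_{i+1}=v$.
- Given $X_1=v$, the node $Z$ has $K(w)$, where $w(2z)=1-v/D$ and $w(2z+1)=v/D$ for $0\le z<\lfloor d/2\rfloor$. If $d$ is odd, $w(D)=0$.

*The instances.* An *address* is a triple $\alpha=(l,b,z)$ with $1\le l\le m$, $1\le b\le D$ and $0\le z<\lfloor d/2\rfloor$. For $1\le j\le k$ and $1\le\beta\le h$, the instance $e(\alpha,j,\beta)$ has $Y_l=b$, $S=z$, $B_j=\beta$, and all other leaves in state 0.

Fix an assignment of outputs. Let $t_{\alpha,j}<2^h$ be the state whose $\beta$th binary digit is 1 exactly when $e(\alpha,j,\beta)$ is assigned $\{c_1\}$. Let $y_\alpha$ be the number $y_1$ that Proposition 2(b) provides for $t_{\alpha,1},\dots,t_{\alpha,k}$.

*The rewards.* Put
$$\rho_1=\kappa,\qquad\rho_{i+1}=\frac{\kappa\rho_i}{4D^2},\qquad\omega=\frac{\rho_k\sigma}4 .$$
Let $\chi_\beta(x)$ be $-1$ if the $\beta$th digit of $x$ is 1, and $+1$ otherwise. Put $\psi_\beta=\chi_\beta-(1-\kappa)\langle\chi_\beta\rangle$. The numbers $a_\alpha$ and $\Lambda$ will be chosen below, and all rewards not listed are zero.

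- For $\alpha=(l,b,z)$, let $r_{Y_l}(b,2z)=a_\alpha$ and $r_{Y_l}(b,2z+1)=a_\alpha+2Dy_\alpha$.
- For $z<\lfloor d/2\rfloor$, let $r_S(z,x)=\Lambda\big(\mathbf 1[x\in\{2z,2z+1\}]-\kappa-2(1-\kappa)/d\big)$.
- Let $r_{B_i}(0,x)=-\rho_ix^2$, and $r_{B_i}(\beta,x)=-\rho_ix^2+\omega\psi_\beta(x)$ for $1\le\beta\le h$.

*Propagation without $\omega\psi_\beta$.* Fix an instance with address $\alpha$, and omit this term for the moment. For large $\Lambda$, the two largest values of the total reward at $Z$ occur at $2z$ and $2z+1$. The optimal $q$ gives them the masses $1-v/D$ and $v/D$. The reward of $S$ then has expectation zero, so $Z$ sends the message
$$a'_\alpha+2\kappa vy_\alpha,\qquad\text{where }a'_\alpha=\kappa a_\alpha+(1-\kappa)\langle r_{Y_l}(b,\cdot)\rangle .$$

Let $g_i$ be the message received by $X_i$ from the chain, plus the reward of $B_i$. Completing the square gives $g_1=\mathrm{const}+\rho_1p_{y_1}$, with $y_1=y_\alpha$. By induction and Proposition 2(a),
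$$g_{i+1}(v)=\mathrm{const}+\rho_{i+1}(2vy_{i+1}-v^2)=\mathrm{const}+\rho_{i+1}p_{y_{i+1}}(v).\tag{5}$$

The final value $Tg_k(D/2)$ is $a'_\alpha$ plus a number determined by $y_\alpha$. For fixed $(l,b)$, the map $(a_\alpha)_z\mapsto(a'_\alpha)_z$ is affine. Its linear part is $\kappa I+\frac{2(1-\kappa)}dJ$, where $J$ is the all-ones matrix, and this is positive definite. We can therefore choose the $a_\alpha$ so that the final value is zero for every address. This choice does not involve $\Lambda$, which we now fix large enough for all addresses.

*Restoring $\omega\psi_\beta$.* The term is added to $g_j$, and its oscillation (maximum minus minimum) is at most $2\omega<\rho_k\sigma$. By (5) and Proposition 2(b), it does not change the positions of the two largest values. Formula (4) then acts on the perturbation as a stochastic matrix, which cannot increase its oscillation. The same reasoning applies at every later node. Hence
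$$G(e(\alpha,j,\beta))=\omega\,E[\psi_\beta(X_j)],$$
where the expectation refers to the Markov chain that was optimal without the perturbation.

In this chain put $\mu_i=E[X_i]/D$, and put $\mu_{k+1}=1/2$. By (4), $X_i$ is uniform with probability $1-\kappa$. Otherwise it equals $t_i=t_{\alpha,i}$ or an adjacent state $t'_i$, with respective probabilities $(1+\mu_{i+1})/2$ and $(1-\mu_{i+1})/2$. Both components have mean at distance at least $(1-\mu_{i+1})/2$ from $0$ and from $D$. Thus $\|\mu_i\|\ge\|\mu_{i+1}\|/(2D)$, and so $\mu_{j+1}\ge\sigma$. Moreover,
$$E[\psi_\beta(X_j)]=\kappa\Big(\frac{1+\mu_{j+1}}2\chi_\beta(t_j)+\frac{1-\mu_{j+1}}2\chi_\beta(t'_j)\Big).$$
This has the sign of $\chi_\beta(t_j)$ and absolute value at least $\kappa\sigma$. Proposition 1, with $\gamma=\omega\kappa\sigma$, gives the required outputs. ■

### 3.2 Upper bounds

On a fixed forest, a TANC is described by at most $W=4nd^2+1$ real parameters: $\pi$ and the endpoints of the reachable intervals.

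An *$(R,Q,\Delta)$-procedure* decides (1) in $R$ rounds. In each round it learns the signs of at most $Q$ polynomials in the parameters, each of degree at most $\Delta$. The polynomials may depend in any way on the forest, the instance and the earlier signs.

We use Warren's theorem [16] in the form given in [10]: $M\ge W$ polynomials of degree at most $\Delta$ in $W$ real variables take at most $(22\Delta M/W)^W$ sign vectors in $\{-,0,+\}^M$.

**Proposition 4** *If a family of TANCs has an $(R,Q,\Delta)$-procedure on a set of $M$ instances and shatters that set, then $M\le2WR\log(44n\Delta QR)$.*

**Proof.** We may assume $M\ge W$. Fix one of the at most $n^n$ forests, and run the procedure on all the instances together. Given the earlier signs, a round tests a fixed list of at most $QM$ polynomials. Hence
$$2^M\le n^n(22\Delta QM/W)^{WR}.$$
With $x=M/(WR)$ and $W\ge n$, this gives $x\le\log(22n\Delta QR)+\log x$. The claim follows from $\log x\le x/2+1$. ■

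**Proof of Theorem 1.** *Upper bounds.* Follow (2) for both classes. An observed node only multiplies by an endpoint. A missing node $X$ takes two rounds.

1. Compare all pairs of values of $f_X$. This orders the states from most to least favourable.
2. For each parent state and each $i\le d$, compare 1 with the sum of the first $i$ upper endpoints and the last $d-i$ lower endpoints.

Take the first $i$ for which the sum is at least 1. An optimal distribution uses upper endpoints before position $i$, lower endpoints after it, and the remaining mass at $i$. Thus $\hat f_X(v)$ is a known polynomial, of degree at most the size of the subtree of $X$. A last round tests (1).

This is a $(2u+1,2d^2,n+1)$-procedure, and Proposition 4 gives the upper bound in (a). For fixed $d$, only $2^{O(u)}$ polynomials can occur over all its runs on a given instance. Testing them all in one round gives the upper bound in (b). For a TAN, (1) is a single polynomial inequality, which gives the upper bound in (c).

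*Lower bounds.* For (a), apply Proposition 3 with $k=\min\{u-1,\lfloor n/4\rfloor\}\ge u/8$ and $m=n-2k-2\ge n/4$.

For (b) and (c), it remains to shatter $\Omega(n\log n)$ complete instances by TANs. Choose $a$ with $n/4<2^a\le n/2$. Take uniform binary roots $U_\xi$, for $\xi\in\{0,1\}^a$, and binary leaves $V_1,\dots,V_{2^a}$. Any further attribute is constant. Each $V_l$ has a parent $U_{\xi(l)}$ of our choice. For parent states 0 and 1, let $P[V_l=0]$ be $1/4$ and $1/3$ given $c_1$, and $1/2$ and $2/3$ given $c_2$.

The instance $(l,j)$ sets $V_l=1$, the other leaves to 0, and each $U_\xi$ to $\xi_j$. Its likelihood ratio is $2^{1-2^a}$ times $3/2$ or $2$, according as $\xi(l)_j$ is 0 or 1. With prior odds $\frac47\,2^{2^a-1}$, condition (1) holds exactly when $\xi(l)_j=1$. The choice of parents therefore shatters these $a2^a$ instances. ■

### 3.3 Samples and rounds

Let $n\ge8$ and $2\le u\le n$.

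Distribution-free learning of a family to small error $\varepsilon$, with high confidence, needs $\Omega(\mathrm{VC}/\varepsilon)$ labelled examples [7]. Learning where an unknown TANC discards $c_2$ therefore needs $\Omega(nd^2u\log d/\varepsilon)$ examples, whatever the algorithm.

There is also a consequence for the experimental evaluation of caution suggested in [8]. The *determinacy* of a classifier is the probability that it returns a single class. By the uniform convergence theorem [1], $O((\mathrm{VC}+\log(1/\delta))/\varepsilon^2)$ independent instances estimate the determinacy of all TANCs at once, to within $\varepsilon$ and with probability $1-\delta$.

Conversely, take the uniform distribution on the $M_0=\Omega(nd^2u\log d)$ instances of Proposition 3. For every sample of size $M$, some TANC is determinate on the whole sample and has true determinacy at most $M/M_0$. This concerns a classifier selected with the sample, and does not affect a test on fresh data.

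Finally, Propositions 3 and 4 limit any reorganization of the algorithm of [8].

**Corollary 1** *Every $(R,Q,\Delta)$-procedure for TANCs with at most $u$ missing attributes satisfies $R\log(n\Delta QR)=\Omega(u\log d)$. If $Q$ and $\Delta$ are polynomial in $nd$, then $R=\Omega(u\log d/\log(nd))$.*

Node removal uses $2u+1$ rounds. Among procedures with polynomial $Q$ and $\Delta$, this is optimal up to a factor $O(\log n)$, and up to a constant when $d\ge n^{\Omega(1)}$. No complexity assumption is involved.

## 4 Induced TANCs

In [8], the intervals are obtained from complete data by Walley's imprecise Dirichlet model [15], with hyperparameter $s$. Within a class, let $n_{vx}$ count the records with parent state $v$ and state $x$, and let $n_v=\sum_xn_{vx}$. The interval is $[n_{vx}/(n_v+s),(n_{vx}+s)/(n_v+s)]$, and likewise for the roots and the class. The upper message becomes
$$\hat f(v)=\frac{\sum_xn_{vx}f(x)+s\max_xf(x)}{n_v+s}.\tag{6}$$
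The widths are now tied to the counts, and adjacent tables must have equal margins. The lower bound survives these constraints.

**Theorem 2** *Fix $s>0$. Let $n$ be sufficiently large, $\log n\le u\le n$ and $N\ge n^5$. Consider the two-class TANCs on $n$ binary attributes induced, on any forest, from at most $N$ records. On instances with at most $u$ missing attributes, their VC dimension is $\Theta(n\min\{u,\log N\})$.*

**Proof.** There are at most $n^n(N+1)^{8n+2}$ such classifiers, so the dimension is $O(n\log N)$. It is $O(nu)$ by Theorem 1(b).

For the lower bound, take the nets of Proposition 3 with $d=2$ and $\kappa=1$. They shatter $mk$ instances, with $\lambda=3/4$ and $\gamma=16^{-k}$. Here $r_S=0$, $\sum_i\rho_i\le4/3$ and $|a_\alpha|\le2$, so $\Gamma=6$ will do. By (3), $\overline P[e|c_2]$ differs from the threshold $(3/4)^L$ by a relative amount of at least $256^{-k}/144$. We reproduce this comparison with counts.

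*Simplifying the net.* Three changes are made for $c_2$.

1. Since $Z=X_1$ surely, identify these nodes.
2. Give $X_k$ a uniform parent $X_{k+1}$ and the credal sets $K_0,K_1$. The result is unchanged, because (4) is affine in $v$.
3. Replace each leaf, with upper probabilities $w_b(x)\in[1/2,1]$, by two precise leaves. The first has probabilities $w_b(x)/(w_0(x)+w_1(x))$. The second is always observed in state 1, which has probability $(w_0(x)+w_1(x))/4$.

The upper likelihood is thereby multiplied by $4^{-L}$, and all leaf probabilities lie in $[1/4,3/4]$. Each arc $X_{i+1}\to X_i$ maps $f$ to
$$(F_0,F_1)=(\langle f\rangle,\max f),\qquad\text{where } 1\le F_1/F_0\le2 .$$

*Counts for $c_2$.* Use $\tau^4$ records, where $\tau$ is a large even integer. Let every $X_i$ equal 1 in half of them. Rounding the counts reproduces the root and the precise leaves with relative error $O(\tau^{-4})$.

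Replace each arc $X_{i+1}\to X_i$ by $X_{i+1}\to X'\to X''\to X_i$, where $X'$ and $X''$ are missing. Let $X''=0$ in every record. Let $X'=1$ in $\tau^2$ records, all of which have $X_{i+1}=1$. Add three leaves, always observed in state 1:

- a child of $X''$, equal to 1 in $\tau$ records;
- a child of $X'$, equal to 1 in $\tau^2$ records for each state of $X'$;
- a child of $X_{i+1}$, equal to 1 in all records with $X_{i+1}=0$ and in $\lfloor\tau^3/(4s)\rfloor$ of the others.

Formula (6) gives the following values. Each is correct up to a factor $1+O(1/\tau)$, with a constant depending only on $s$.

| Step | State 0 | State 1 |
|---|---|---|
| message to $X''$ | $F_0$ | $F_1$ |
| times its leaf | $\tau^{-3}F_0$ | $F_1$ |
| message to $X'$ | $\tau^{-3}F_0$ | $s\tau^{-2}F_1$ |
| times its leaf | $\tau^{-5}F_0$ | $s\tau^{-2}F_1$ |
| message to $X_{i+1}$ | $\tau^{-5}F_0$ | $2s\tau^{-4}F_1$ |
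| times its new leaf | $\tau^{-5}F_0$ | $\tau^{-5}F_1$ |

The operations in (2) are monotone and homogeneous in each message, so the error factors multiply. The induced upper likelihood is therefore
$$\tau^{-5k}\,4^{-L}\,\overline P[e|c_2]\,\exp(O(n/\tau)).\tag{7}$$

*Counts for $c_1$.* Use $\tau^4$ records again. Let all non-leaf attributes coincide and equal 1 in half of the records. Give each leaf the same frequency of state 1 under both parent states. Use $1/2$ and $3/8$ for each pair from change 3, and $\tau^{-2},\tau^{-2},\tau^{-1}$ for each added triple. The induced lower likelihood is
$$\tau^{-5k}\,4^{-L}\,(3/4)^L\exp(O(n/\tau)).\tag{8}$$

In both classes the margins of adjacent tables agree. The tables thus come from a data set, obtained by filling in the columns from the root downwards. Also $\pi/(1-\pi)=\tau^4/(\tau^4+s)$. By (7) and (8), some $\tau=n2^{O(k)}$ preserves (1) on every instance, for every assignment of outputs.

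The construction has $2m+8k+3$ attributes, of which $3k+1$ are missing, and it uses $n^42^{O(k)}$ records. Since $n^4\le N^{4/5}$, we can take $k=\lfloor c\min\{u,\log N\}\rfloor$ for a small constant $c>0$, and $m=\lfloor(n-8k-3)/2\rfloor=\Omega(n)$. If an attribute is left over, make it an observed leaf of the root with all frequencies $1/2$. ■

The tree above was prescribed. If a third class is allowed, its undirected form can be made the unique tree of maximum conditional mutual information, which is the one selected in [9].

To see this, take for each edge the indicators of its two sides as records. Add $n$ all-zero and $n$ all-one records, and repeat the whole list $N$ times. In this third class all attributes are uniform, and two attributes at distance $j$ disagree with frequency $j/(2n-1)$. Adjacent pairs therefore have mutual information at least $1/(2n-1)$ bits above that of any other pair. Weighted by the number of records, this advantage is at least $2N$, whereas the first two classes contribute at most $N$. The test between $c_1$ and $c_2$ is unchanged.

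## 5 Conclusions

Missing attributes cost an interval TANC little in time, but they can raise its VC dimension from order $n\log n$ to order $n^2$. The effect needs both imprecision and incompleteness. It is absent for TANs and for complete instances, and present for intervals of any positive width.

The construction uses exponentially small margins. Theorem 2 quantifies the role of precision for binary induced classifiers: polynomially many records allow only dimension $O(n\log n)$, and the quadratic order needs exponentially many.

One gap remains. When $d$ is unbounded but smaller than every power of $n$, the bounds in Theorem 1(a) differ by a factor of order $\log n/\log d$.

## References

[1] M. Anthony and P.L. Bartlett. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 1999.

[2] P.L. Bartlett, N. Harvey, C. Liaw, and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *Journal of Machine Learning Research*, 20, 2019.

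[3] P.L. Bartlett, V. Maiorov, and R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*, 10, 1998.

[4] L. de Campos, J. Huete, and S. Moral. Probability intervals: a tool for uncertain reasoning. *International Journal of Uncertainty, Fuzziness and Knowledge-Based Systems*, 2, 1994.

[5] G. de Cooman, F. Hermans, A. Antonucci, and M. Zaffalon. Epistemic irrelevance in credal nets: the case of imprecise Markov trees. *International Journal of Approximate Reasoning*, 51, 2010.

[6] G. Corani and C.P. de Campos. A tree augmented classifier based on Extreme Imprecise Dirichlet Model. *International Journal of Approximate Reasoning*, 51, 2010.

[7] A. Ehrenfeucht, D. Haussler, M. Kearns, and L. Valiant. A general lower bound on the number of examples needed for learning. *Information and Computation*, 82, 1989.

[8] E. Fagiuoli and M. Zaffalon. Tree-augmented naive credal classifiers. In *IPMU 2000*.

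[9] N. Friedman, D. Geiger, and M. Goldszmidt. Bayesian network classifiers. *Machine Learning*, 29, 1997.

[10] P.W. Goldberg and M.R. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18, 1995.

[11] D. Janzing and D. Herrmann. Reliable and efficient inference of Bayesian networks from sparse data by statistical learning theory. arXiv:cs/0309015, 2003.

[12] P. Koiran and E.D. Sontag. Neural networks with quadratic VC dimension. *Journal of Computer and System Sciences*, 54, 1997.

[13] D.D. Mauá, C.P. de Campos, A. Benavoli, and A. Antonucci. Probabilistic inference in credal networks: new complexity results. *Journal of Artificial Intelligence Research*, 50, 2014.

[14] A. Nakamura, M. Schmitt, N. Schmitt, and H.U. Simon. Inner product spaces for Bayesian networks. *Journal of Machine Learning Research*, 6, 2005.

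[15] P. Walley. Inferences from multinomial data: learning about a bag of marbles. *J. R. Statist. Soc. B*, 58, 1996.

[16] H.E. Warren. Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society*, 133, 1968.

[17] D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks*, 94, 2017.
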